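# A Short Proof of the Limits on Symbolic Multi-step Reasoning under Transformer Information Propagation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Chen, Wang and Xu showed that, under their information propagation rules, a Transformer with $L$ attention layers performs between $2^{L-1}-1$ and $\frac{3^{L-1}-1}{2}$ reasoning steps in one pass. We give a short proof of this result and of the two theorems on information quantity behind it. Call two values related if some token stores both. Each layer at least squares this relation and at most cubes it, and the last token advances by one step of the relation per layer. The two bounds are then geometric sums. We also show that they are attained, and that they hold when every layer may use all three matching mechanisms.

## 1 Introduction

Transformers (Vaswani et al., 2017) can combine several facts from their context to answer a question. Chain-of-Thought prompting (Wei et al., 2022) helps them do so, at the price of extra generated tokens. How many facts can be chained together without that help?

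Tian et al. (2025) answer this question in a symbolic model where each token holds a set of values and absorbs the sets of earlier tokens that match it. Their proof follows individual tokens through the permutation that orders the facts. It uses separate inductions for the lower and upper bounds, for infinite and finite sequences, and for the last token. A further equivalence theorem handles position matching in later layers.

In this work we prove the same bounds by recording only *which values are stored together*, and forgetting where they are stored. One lemma about this relation gives both bounds, for finite and infinite sequences alike. The permutation never enters the calculation, and the causal mask is handled by the fact that one of any two tokens comes later. No result from the literature is assumed.

## 2 Transformer and Reasoning Mechanism

The model abstracts three features of a decoder-only Transformer (Wang et al., 2024; Tian et al., 2025). A token can store several values in separate subspaces. It can attend to its neighbor by position, which brings the two halves of a fact together. It can also attend to earlier tokens that share a value with it, which joins facts into longer chains. All tokens act in parallel. As in the main theorems of Tian et al., every statement below concerns this abstraction.

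## 3 Informal Theorems

Two overlapping pieces of a chain are always merged in the next layer, because the later token sees the earlier one. On the other hand, a token can extend its piece by only one further piece in each direction. The distance a layer can bridge therefore grows by a factor between two and three, and the last token adds up these distances.

**Theorem 3.1 (Informal Corollary 6.4).** *With $L$ layers, the number of reasoning steps lies between $1+2+\cdots+2^{L-2}$ and $1+3+\cdots+3^{L-2}$, whatever the order of the facts.*

## 4 Symbolic Reasoning Task

A *reasoning chain* is a sequence of *reasoning pairs* $\boldsymbol a_m=(v_{m-1},v_m)$ in which the values $v_m$ are distinct. The index $m$ ranges over $\mathbb Z$, or over $\{1,\dots,s\}$ for an $s$ step chain. The rules below only test values for equality, so we rename $v_m$ as $m$. The set of values is then $\Omega=\mathbb Z$ or $\Omega=[0,s]$. All intervals are intervals of integers.

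**Definition 4.1.** A *reasoning sequence* $(x_i)$ lists the pairs in the order given by a permutation $\sigma$ of their indices:
$$(x_{2r-1},x_{2r})=\boldsymbol a_{\sigma(r)}=(\sigma(r)-1,\ \sigma(r)).$$
An $s$ step sequence has one more token, at position $n=2s+1$. It is the *reasoning start* $x_n=q\in[0,s-1]$.

The result of $k$ reasoning steps is thus the value $q+k$.

## 5 Rules of Information Propagation

After $l$ layers, the node at position $i$ holds a *value set* $V_i^l$. Its *information quantity* is $C_i^l=|V_i^l|$. Initially $V_i^0=\{x_i\}$. Rules 0–4 of Tian et al. amount to the following two formulas.

- **Odd–even pairing.** The first layer assembles each pair at its even position:
$$V_i^1=\{x_i-1,\ x_i\}\ \text{ for even } i,\qquad V_i^1=\{x_i\}\ \text{ for odd } i. \tag{1}$$
- **Value matching.** For $l\ge1$,
$$V_i^{l+1}=\bigcup\{V_j^l:\ j\le i,\ V_j^l\cap V_i^l\ne\emptyset\}. \tag{2}$$

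The condition $j\le i$ is the causal mask, and the term $j=i$ is the residual connection. Every $V_i^l$ is an interval, since (2) enlarges an interval by intervals that meet it.

Tian et al. also consider a *full process*, which allows three kinds of matching in every layer. We recall it in Appendix D.

## 6 Main Theorems

Theorems 6.1 and 6.2 and Corollary 6.4 carry the same numbers as in Tian et al. As there, the two theorems concern rules (1)–(2), and the corollary also covers the full process.

**Theorem 6.1.** *Take any reasoning sequence indexed by $\mathbb Z$, any value $x$ and any $l\ge1$. Then $x\in V_i^l$ for some $i\in\mathbb Z$, and $T^l(x)=\max\{C_i^l: x\in V_i^l\}$ satisfies*
$$2^{l-1}+1\le T^l(x)\le 3^{l-1}+1.$$

The reason is that values at distance at most $2^{l-1}$ always share a node of layer $l$, while values at distance more than $3^{l-1}$ never do. Appendix A gives the complete proof.

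For a finite sequence, write $B(r)=\{v\in[0,s]: |v-q|\le r\}$.

**Theorem 6.2.** *For any $s$ step reasoning sequence, any start $q$ and any $l\ge1$,*
$$B\big(2^{l-1}-1\big)\ \subseteq\ V_n^l\ \subseteq\ B\Big(\frac{3^{l-1}-1}{2}\Big). \tag{3}$$
*In particular, $2^{l-1}\le C_n^l\le 3^{l-1}$ whenever $l\le 1+\log_2 s$.*

The mask hides nothing from the last token, so its reach is bounded by the sums of the distances above. Appendix B gives the complete proof.

**Remark 6.3.** Both inclusions in (3) can be equalities. Appendix C gives the orderings.

Let $S(q)$ be the number of successors of $q$ that the last token holds after $L$ layers. The maximal number of forward reasoning steps is $S_p=\max_q S(q)$.

**Corollary 6.4.** *Let $1\le L\le 1+\log_2 s$. For every ordering $\sigma$, both under rules (1)–(2) and in the full process,*
$$2^{L-1}-1\le S_p\le\frac{3^{L-1}-1}{2}.$$

*Proof.* Counting the values greater than $q$ in (3) gives
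$$\min\{s-q,\ 2^{L-1}-1\}\le S(q)\le\frac{3^{L-1}-1}{2}. \tag{4}$$
Appendix D proves (4) for the full process. Since $s\ge 2^{L-1}$, the left side equals $2^{L-1}-1$ at $q=0$. ∎

**Remark 6.5.** The existence clause of Theorem 6.1 is printed in Tian et al. with $i\in\mathbb Z^+$, although their maximum is over $i\in\mathbb Z$. It must be read with $i\in\mathbb Z$: for $\sigma=\mathrm{Id}$, no positive position holds a value below $-3^{l-1}$ at layer $l$.

## 7 Discussions

Inequality (4) holds for each ordering and each start separately. It therefore bounds the best case and the worst case over orderings. Because (3) is two-sided, it also covers starts near the end of the chain, where the lower bound on $C_n^l$ must come partly from predecessors.

The argument makes little use of the chain. For an arbitrary list of pairs, replace $|u-v|$ by distance in the undirected graph that the pairs form, and replace the midpoint in Lemma A.1 by a middle vertex of a shortest path. That lemma and (3) then hold with the same proofs, so branches, cycles and repeated facts are allowed.

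The explicit Transformer weights and the experiments of Tian et al. are separate from their main theorems, and we do not revisit them.

## 8 Related Work

Repeated squaring of a reachability relation is a classical tool of parallel computing. Examples include graph exponentiation (Lenzen and Wattenhofer, 2010) and the Hash-to-All algorithm (Rastogi et al., 2013). For Transformers, doubling underlies the constructions of Sanford et al. (2024) for $k$-hop induction, Merrill and Sabharwal (2025) for connectivity, and Ma and Sojoudi (2026) for look-ahead search. Saparov et al. (2025) find a similar merging of reachable sets in trained models. Ye et al. (2025) use matrix powers to obtain a sharp diameter threshold of $3^L$ for an unmasked architecture with nonnegative weights. Our cubing step is a set-valued counterpart of their tripling.

The closest work is Tian et al. (2025), which builds on the propagation rules and simulations of Wang et al. (2024). The bounds, and their explanation by binary and ternary merging, are due to Tian et al. So are the sorted example and the idea of placing the middle of three blocks last, used in Appendix C. The device of completing an even position to its pair, used in Appendix D, is also theirs. Our contribution is the proof through the relation of being stored together. It replaces their inductions over permuted positions, and it bounds the full process without their equivalence theorem.

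# Appendix

## A Proof of Theorem 6.1

Write $u\sim_l v$ if some set $V_i^l$ contains both $u$ and $v$.

**Lemma A.1.** *In any reasoning sequence, finite or infinite, for all $u,v\in\Omega$ and $l\ge1$,*
$$|u-v|\le 2^{l-1}\quad\Longrightarrow\quad u\sim_l v\quad\Longrightarrow\quad |u-v|\le 3^{l-1}.$$

*Proof.* By (1), $u\sim_1 v$ holds exactly when $|u-v|\le1$. Assume the lemma for $l$.

*Squaring.* Let $|u-v|\le 2^l$ and $w=\lfloor (u+v)/2\rfloor$. Then $u\sim_l w\sim_l v$, so one node holds $u,w$ and one node holds $w,v$. They share $w$, so by (2) the later of them holds both $u$ and $v$ at layer $l+1$. This is also true if the two nodes coincide.

*Cubing.* Let $u,v\in V_i^{l+1}$. By (2), each of them lies in a set of layer $l$ that meets $V_i^l$. Hence $u\sim_l u'\sim_l v'\sim_l v$ for some $u',v'\in V_i^l$, and $|u-v|\le 3\cdot3^{l-1}$. ∎

*Proof of Theorem 6.1.* By the lemma, some interval $V_i^l$ contains $x$ and $x+2^{l-1}$, so it has at least $2^{l-1}+1$ elements. Every $V_i^l$ has diameter at most $3^{l-1}$, so it has at most $3^{l-1}+1$ elements. ∎

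## B Proof of Theorem 6.2

Every position satisfies $j\le n$. At the last token, (1) and (2) therefore read
$$V_n^1=\{q\},\qquad V_n^{l+1}=\{v:\ v\sim_l u\text{ for some }u\in V_n^l\}. \tag{5}$$
By Lemma A.1, this step adds every value within distance $2^{l-1}$ of $V_n^l$, and no value at distance more than $3^{l-1}$. The sums
$$\sum_{k=1}^{l-1}2^{k-1}=2^{l-1}-1,\qquad \sum_{k=1}^{l-1}3^{k-1}=\frac{3^{l-1}-1}{2}$$
give (3).

Always $|B(r)|\le 2r+1$. If $r\le s$, then $q$ lies among some $r+1$ consecutive values of $[0,s]$, so $|B(r)|\ge r+1$. Applying these two counts to (3) gives the bounds on $C_n^l$. ∎

## C Examples Attaining the Bounds

This appendix is needed only for Remark 6.3.

**Lower bound.** Take $\sigma=\mathrm{Id}$ and $q=0$, so that $x_1\le\dots\le x_{2s}$. We claim that $V_i^l\subseteq[x_i-2^{l-1},\,x_i]$ for $i\le 2s$. This holds for $l=1$. If it holds for $l$, then each set absorbed by node $i$ meets this interval, has diameter at most $2^{l-1}$, and has no value above $x_i$. So it holds for $l+1$.

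It follows that $\max V_n^{l+1}\le\max V_n^l+2^{l-1}$. Together with (3), this gives $V_n^l=B(2^{l-1}-1)$.

**Upper bound.** Put $R_l=(3^{l-1}-1)/2$, so that $3^{l-1}=2R_l+1=R_{l+1}-R_l$. Take a start with at least $R_L$ successors, and shift the values so that $q=0$. Arrange the pairs $(m-1,m)$ with $1\le m\le R_L$ in increasing order of the highest power of $3$ dividing $m$. Ties and all other pairs may be placed arbitrarily.

We claim that if $m$ is a positive multiple of $3^{l-1}$ and $m+R_l\le R_L$, then at layer $l$ the even node of pair $m$ holds $[m-1-R_l,\ m+R_l]$. For $l=1$ this is (1). Now let $3^l\mid m$ and $m+R_{l+1}\le R_L$. By induction, the pairs $m-3^{l-1}$, $m$ and $m+3^{l-1}$ hold at layer $l$ the intervals
$$[m-1-R_{l+1},\ m-1-R_l],\qquad [m-1-R_l,\ m+R_l],\qquad [m+R_l,\ m+R_{l+1}].$$
Of these three indices only $m$ is divisible by $3^l$. Its pair therefore comes last and absorbs the other two intervals, which proves the claim.

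Taking $m=3^{l-1}$ gives $R_l\sim_l R_{l+1}$ for $l<L$. By (5), $R_L\in V_n^L$, so the last token makes $R_L$ forward steps. If the start also has $R_L$ predecessors, order the pairs $(-m,-m+1)$ by the same rule. The reflected argument gives $-R_L\in V_n^L$, and then $C_n^L=3^{L-1}$.

## D The Full Matching Process

In the full process, node $i$ carries a set of positions $\widehat I_i^l$ and the values $\widehat V_i^l=\{x_k:k\in\widehat I_i^l\}$. Initially $\widehat I_i^0=\{i\}$. For $l\ge0$, the set $\widehat I_i^{l+1}$ is the union of $\widehat I_i^l$ and all $\widehat I_j^l$ with $j<i$ that satisfy one of these conditions:

- *value matching:* $\widehat V_j^l\cap\widehat V_i^l\neq\emptyset$;
- *same-position matching:* $\widehat I_j^l\cap\widehat I_i^l\ne\emptyset$;
- *odd–even matching:* $2r-1\in\widehat I_j^l$ and $2r\in\widehat I_i^l$ for some $r$.

*Proof of (4) for the full process.* Odd–even matching gives $V_i^1\subseteq\widehat V_i^1$. Enlarging sets preserves value matches, so $V_i^l\subseteq\widehat V_i^l$ for all $l$. This gives the lower bound.

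For the upper bound, put
$$U_i^l=\bigcup_{k\in\widehat I_i^l}V_k^1\ \supseteq\ \widehat V_i^l .$$
A position $k\in\widehat I_i^1$ either has $x_k=x_i$ or is the odd partner of an even $i$. Moreover, each matching condition forces $U_j^l$ to meet $U_i^l$: the first two supply a common value, and the third supplies $x_{2r-1}\in V_{2r-1}^1\cap V_{2r}^1$. Hence
$$U_i^1\subseteq\{x_i-1,\ x_i\},\qquad U_i^{l+1}\subseteq\bigcup\{U_j^l:\ j\le i,\ U_j^l\cap U_i^l\neq\emptyset\}. \tag{6}$$
The cubing step of Lemma A.1 uses only these inclusions, so every $U_i^l$ has diameter at most $3^{l-1}$. Thus $\max U_n^1=q$ and $\max U_n^{l+1}\le\max U_n^l+3^{l-1}$. Summing gives $\max\widehat V_n^L\le q+\frac{3^{L-1}-1}{2}$. ∎

Both bounds in (4) remain sharp. The upper example of Appendix C carries over because $V_n^L\subseteq\widehat V_n^L$. The estimate for the sorted example uses only inclusions of the form (6), so it applies to the sets $U_i^l$ as well.
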